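# Graphon Superposition with Unrecorded Layers: Exact Risk and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A network is often the union of many layers, and the data rarely say which layer produced a link. We compute what that omission costs. The layers are independent graphs drawn from general graphons, their number $J$ diverges, and the union may be sparse or dense. We prove that the optimal link-prediction risk from the union is asymptotically a sum of $J$ single-layer terms. Each layer loses its degree information and sees the others as Erdős–Rényi noise, and there is no further interference. The same sum governs estimation of the layers themselves. A square-root law follows. For balanced two-block layers of contrast $\beta$ and a sparse union of average degree $d$, the threshold for recovering communities is $J=\beta\sqrt d$, against $J=\beta^2d$ when the layers are recorded. The main step is an additivity theorem for Gaussian channels, valid for all $J=o(n)$ on $n$ nodes. Its simplest case is the conjectured rank-one formula for symmetric matrix factorization of sublinear rank.

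## 1 Introduction

Merging the layers of a network reduces the number of mechanisms that can be recovered to its square root. Suppose that each of $J$ layers splits the same nodes into two communities of its own, with contrast $\beta$, and that their union is sparse with average degree $d$. A recorded layer has degree about $d/J$, so its communities are detectable when $J<\beta^2d$ (Massoulié 2014; Mossel et al. 2015, 2018). Corollary 1 shows that from the union alone the threshold is $J=\beta\sqrt d$. When $J$ is above this threshold and $J\ll d$, combining separately fitted layers removes nearly all of the error left by the degrees, while no predictor fitted to the union removes any fixed fraction of it.

The question comes from Papamichalis and Ruane (2025). They model a network as a noisy-OR superposition of graphons and study rules for combining fitted models. In their experiments combining gains little on pooled networks and does better when the layers are recorded. Their theory has a fixed number of given models, so it cannot say whether the shortfall lies in the rules or in the data. Our first result (Theorem 1) settles this for independent layers by giving the exact optimal risk over all predictors. The layers may have different graphons, of infinite rank and with eigenvalues of both signs.

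The second result (Theorem 2) concerns the layers themselves. The same formula is a lower bound for estimating them, even up to relabeling. The bound is attained with a vanishing fraction of seed nodes. It is attained with no seeds when the layers share a two-block or Chung–Lu graphon.

The third result (Theorem 3) drives the other two. At the threshold the signal has rank of order at least $\sqrt d$, which reaches $\sqrt n$, so fixed-rank theory does not apply. We show that mutual information in Gaussian noise is additive over $o(n)$ layers. The proof makes a large overlap matrix concentrate under a perturbation with one scalar parameter, after which symmetry forces the overlaps between different layers to vanish.

The closest work on the model is Vallès-Català et al. (2016), who posed the recovery of blockmodel layers from their aggregate and gave an approximate Bayesian treatment of two layers. Papamichalis and Ruane (2026) estimate synthesis coefficients from one graph, without recovering latent layers. Work on multilayer networks such as Gong et al. (2026) and Song and Olhede (2026) observes the layers separately.

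The closest work mathematically is on low-rank matrix estimation. Deshpande et al. (2017) found the mutual information of one two-block model by comparison with a Gaussian channel, a step we adapt. Lelarge and Miolane (2019) and Chen et al. (2022) solve the Gaussian problem at fixed rank, and Reeves (2020) gives variational approximations that allow the rank to grow as a small power of $n$. Pourkamali et al. (2024) conjectured that the rank-one formula persists at sublinear rank for factors with i.i.d. entries. The proofs we know cover rotation-invariant signals (Husson and Ko 2022) or slowly growing rank (Barbier et al. 2024). Theorem 3 covers every rank $o(n)$ and every centered prior of finite variance, and extends to layers that are neither rank one nor identically distributed. Overlap concentration at fixed rank, under a matrix perturbation, is due to Barbier (2021). We also borrow pinning from Montanari (2008), separation by cumulants from independent component analysis (Comon 1994), and progressive mixtures from Yang and Barron (1999).

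Section 2 sets up the model, Section 3 gives the theorems and Section 4 discusses their scope. All proofs are in the supplement.

## 2 Superposition of many layers

**Independent layers.** A graphon is a symmetric measurable function $[0,1]^2\to[0,1]$. Layer $j$ has graphon $\rho\tilde w_j$, with template $\tilde w_j$ and strength $\rho$. The positions $U=(U_{ji})$, $j\le J$, $i\le n$, are i.i.d. uniform on $[0,1]$. Given $U$, the layers and their edges are independent. The union $A$ therefore contains the dyad $e=\{i,k\}$ with probability
$$P_e=1-\prod_{j=1}^J\{1-\rho\tilde w_j(U_{ji},U_{jk})\}.$$
There are $N=n(n-1)/2$ dyads, and $p=\mathbb EP_e$ is the density. The templates, $J$ and $\rho$ may depend on $n$.

**Centered templates.** A symmetric kernel is *centered* if its rows integrate to zero. Each template has a unique decomposition
$$\tilde w_j(u,v)=\bar w_j+a_j(u)+a_j(v)+K_j(u,v)$$
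with $\bar w_j$ constant, $\int a_j=0$ and $K_j$ centered. The function $a_j$ describes the degrees of the layer and $K_j$ the rest of its structure. We write $K_{j,e}=K_j(U_{ji},U_{jk})$.

**The single-layer experiment.** For a centered kernel $K\in L_2$ and i.i.d. standard normal $Z_{ik}$, let
$$\mathcal I_K(s)=\lim_{n\to\infty}\frac1n\,I\Big((U_i)_{i\le n};\ \big(\sqrt{s/n}\,K(U_i,U_k)+Z_{ik}\big)_{i<k}\Big),$$
where $I$ is mutual information. If $K(u,v)=x(u)^\top Bx(v)$ with $x$ bounded and of finite dimension, the theorem of Chen et al. (2022) says that the limit exists and equals
$$\mathcal I_K(s)=\frac s4\|K\|_2^2-\sup_{Q\succeq0}\inf_{R\succeq0}\Big\{\psi(R)-\frac12\operatorname{tr}(RQ)+\frac s4\operatorname{tr}(BQBQ)\Big\}.\tag{1}$$
Here $\psi(R)$ is the Kullback–Leibler divergence of $R^{1/2}x(U_1)+z$ from a standard normal $z$. The limit extends to all centered $K\in L_2$ by the continuity bound (S2). It is concave in $s$, and four times its derivative is the limiting Bayes error for one entry $K(U_i,U_k)$.

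**Signal level and risk scale.** Put
$$t_n=\frac{n\rho^2(1-p)}{p},\qquad \sigma_n^2=J\rho^2(1-p)^2.$$

**Assumption 1** (Many weak layers).

(a) The templates lie in a fixed set $\mathcal W$ of graphons that is totally bounded in $L_2$ and has means bounded away from zero.

(b) $J\to\infty$, $n\rho\to\infty$ and $J\rho=O(1)$.

(c) $t_n\to t\in[0,\infty]$, and $J^{-1}\sum_j\mathcal I_{K_j}(s)\to\mathcal I(s)$ for every $s$.

Subject to the bound on the means, (a) allows any finite library, all blockmodels with a bounded number of blocks, or a Hölder ball. Part (b) gives $J=o(n)$, $p\asymp J\rho$ and $1-p\asymp1$, so that $t_n\asymp d/J^2$ with $d=np$. Part (c) always holds along a subsequence. We write $m(s)$ for four times the right derivative of $\mathcal I$, and set $m(\infty)=0$. The function $m$ is nonincreasing, so it has at most countably many jumps.

**Two losses.** The risk of a predictor $\hat P$ is $\mathcal R(\hat P)=N^{-1}\sum_e\mathbb E(\hat P_e-P_e)^2$. The loss of a list of layer estimates is taken under the best matching,
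$$\mathcal L(\hat K)=\mathbb E\min_\pi\frac1{JN}\sum_j\sum_e(\hat K_{\pi(j),e}-K_{j,e})^2,$$
where $\pi$ runs over permutations of the layers. Estimators may be randomized and, unless stated otherwise, may use the templates, $J$ and $\rho$.

## 3 Theory

We treat prediction first, then recovery of the layers, and then the Gaussian theorem behind both.

### 3.1 Prediction: the cost of the union

**Theorem 1** (Exact risk). *Let Assumption 1 hold and let $m$ be continuous at $t$.*

*(i) Over all predictors computed from the union,*
$$\inf_{\hat P}\mathcal R(\hat P)=\sigma_n^2\{m(t)+o(1)\}.$$
*If $t<\infty$, then $I(U;A)=nJ\{\mathcal I(t)+o(1)\}$.*

*(ii) Let $\bar A_i$ be the degree of node $i$ divided by $n-1$. The predictor $\bar A_i+\bar A_k-p$ has risk $\sigma_n^2\{m(0)+o(1)\}$, where $m(0)=\lim J^{-1}\sum_j\|K_j\|_2^2$. There is an absolute constant $t_0>0$ such that $m(s)=m(0)$ for $s<t_0$, and $m(s)\to0$ as $s\to\infty$.*

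*(iii) If the layers are recorded, the optimal predictor is the noisy-OR of the layerwise posterior means, and its risk is $o(\sigma_n^2)$.*

*(iv) If $t>0$, the risk in (i) is attained by a predictor that uses $\mathcal W$, $J$ and $\rho$ but not the templates.*

The value of recording the layers is thus $\sigma_n^2\{m(t)+o(1)\}$. On this scale it is negligible when $J\ll\sqrt d$. Once $J$ exceeds a constant multiple of $\sqrt d$, no model and no combination of models fitted to the union improves on the degrees at leading order. The functions $a_j$ do not enter $m$. The degrees reveal only their sum at each node, which is worth $O(n\log J)$ nats in a problem of size $nJ$.

### 3.2 Layers: what can be separated

A good estimate of a sum need not reveal its terms. The next theorem shows that here the terms cost no more than the sum.

**Theorem 2** (Recovery of the layers). *Under the conditions of Theorem 1:*

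*(i) Every estimator computed from the union has $\liminf\mathcal L(\hat K)\ge m(t)$.*

*(ii) Suppose that in each layer the positions of an independent uniform sample of $\lceil r_nn\rceil$ nodes are disclosed. For some $r_n\to0$, the posterior means have $\limsup\mathcal L(\hat K)\le m(t)$.*

*(iii) Suppose that $K_j(u,v)=\lambda f(u)f(v)$ for every $j$, with $\lambda\ne0$ and $f$ fixed and $\int f^2=1$. Then an estimator computed from the union alone has $\mathcal L(\hat K)\to m(t)$.*

The zero estimate has limiting loss $m(0)$, so recovery is nontrivial when $m(t)<m(0)$. Part (iii) covers two-block templates of any proportions, assortative or not, and Chung–Lu templates. One cannot expect it for all templates. If a template is the sum of two parts driven by independent coordinates, the sum over layers does not show which parts belong together.

**Corollary 1** (The square-root law). *Fix $\beta\in(0,1)$. Let every template be $\{1+\beta f(u)f(v)\}/2$, where $f=\pm1$ on the two halves of $[0,1]$, and let Assumption 1(b) hold. Put*
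$$J_*=\beta\,|\log(1-p)|\sqrt{n(1-p)/p},$$
*and suppose $(J_*/J)^2\to\gamma\in[0,\infty]$. Let $q$ be the largest solution of $q=\mathbb E\tanh(\gamma q+\sqrt{\gamma q}\,z)$ for standard normal $z$, with $q=1$ if $\gamma=\infty$. From the union alone,*
$$\inf_{\hat P}\mathcal R(\hat P)/\sigma_n^2\to\frac{\beta^2}4(1-q^2),\qquad \inf_{\hat K}\mathcal L(\hat K)\to\frac{\beta^2}4(1-q^2).$$
*Nontrivial recovery is possible if and only if $\gamma>1$. Moreover $J_*\sim\beta\sqrt d$ when $p\to0$, and $J_*\le0.81\,\beta\sqrt n$ for every $p$.*

### 3.3 Gaussian noise: additivity at every sublinear rank

Write $S_j=(K_{j,e}/\sqrt n)_e\in\mathbb R^N$ and $S=\sum_jS_j$, and let $Z$ be standard normal.

**Theorem 3** (Additivity). *Let $1\le J=o(n)$, and let $K_1,\dots,K_J$ belong to a fixed set of centered kernels that is totally bounded in $L_2$. For every $s\ge0$,*
$$I(U;\sqrt s\,S+Z)=n\sum_{j=1}^J\mathcal I_{K_j}(s)+o(nJ).$$

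Taking $K_j(u,v)=f(u)f(v)$ gives the off-diagonal entries of $\sqrt{s/n}\,XX^\top+Z$, where $X$ is $n\times J$ with i.i.d. centered entries. The theorem then says that the information per entry of $X$ has the same limit at every sublinear rank as at rank one. The proof uses only the existence of the limit in (1), and not its form.

## 4 Discussion

The three theorems reduce a union of many independent mechanisms to separate single-layer problems. Each layer is seen through its centered kernel, at a signal level of order $d/J^2$ in place of $d/J$. A small gain from combining models on a pooled network can therefore reflect a limit of the data that no rule overcomes.

The results have three limitations. Positions are independent across layers, and layers that share attributes would reinforce each other. The statements are asymptotic in $J$, so we do not claim that they describe data sets with two or five layers. Finally, the optimal estimators use posterior means and posterior samples, and we do not know whether their risk can be reached in polynomial time when $J$ is of order $\sqrt n$.

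---

# Supplement

Constants $C,c>0$ do not depend on $n$. The Frobenius, operator and trace norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. For a random vector $G$ we write $\|G\|_q=(\mathbb E|G|^q)^{1/q}$ and $\operatorname{mmse}(G\mid\xi)=\mathbb E|G-\mathbb E[G\mid\xi]|^2$. The letters $Z,Z',Z'',Z_j$ denote independent standard normal noise.

We use two published facts about the channel $Y_s=\sqrt s\,G+Z$, with side information $\xi$ and $Z$ independent of $(G,\xi)$. First,
$$\frac d{ds}I(G;Y_s\mid\xi)=\tfrac12\operatorname{mmse}(G\mid\xi,Y_s),\qquad \frac d{ds}\operatorname{mmse}(G\mid\xi,Y_s)=-\mathbb E\|\operatorname{Cov}(G\mid\xi,Y_s)\|_F^2\tag{S1}$$
for bounded $G$ (Guo et al. 2005; Payaró and Palomar 2009). Second, integrating the gradient formula of Palomar and Verdú (2006) along the segment between square-integrable $G$ and $G'$ gives
$$|I(G;G+Z\mid\xi)-I(G';G'+Z\mid\xi)|\le\|G-G'\|_2\max(\|G\|_2,\|G'\|_2).\tag{S2}$$

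Two consequences of standard identities will recur. Because the layers' positions $U_j$ are independent, any observation $\xi$ satisfies
$$I(U;\xi)\le\sum_jI(U_j;\xi\mid U_{-j}).\tag{S3}$$
Next let $X$ be a bounded random matrix with $h$ columns. Let $\Gamma_{r,a}$ be the covariance matrix of column $a$ given $(\xi,\sqrt rX+Z)$, and put $\Gamma_r=\sum_a\Gamma_{r,a}$. By Cauchy–Schwarz and (S1),
$$\int_0^\infty\mathbb E\|\Gamma_r\|_F^2\,dr\le h\int_0^\infty\sum_a\mathbb E\|\Gamma_{r,a}\|_F^2\,dr\le h\,\mathbb E\|X\|_F^2.\tag{S4}$$

## S1 Proofs for the Gaussian channel

Lemmas S1 and S2 concern step kernels, with $J\to\infty$ and $J=o(n)$. Divide $[0,1]$ into $b$ equal intervals, and let $x(u)\in\mathbb R^b$ be the indicator vector of the interval containing $u$, minus its mean. Suppose $K_j(u,v)=x(u)^\top B_jx(v)$, where $B_j$ belongs to a fixed finite list. We call $B_j$ the type of layer $j$.

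Let $X_j$ be the $n\times b$ matrix with rows $x(U_{ji})^\top$, and $X=(X_1,\dots,X_J)$. Then $\|X\|_F^2$ is a constant at most $nJ$. Hoeffding's inequality and a net of the two unit spheres give
$$\mathbb P(\|X\|_{\rm op}>C\sqrt n+y)\le2e^{-cy^2},\qquad y\ge0.\tag{S5}$$
We include the diagonal here, so that $S_j=X_jB_jX_j^\top/\sqrt n$ lies in the space of symmetric matrices with inner product $\langle S,S'\rangle=\operatorname{tr}(SS')/2$. The diagonal entries of $S$ have variance $O(J/n)$. Including them changes the information by $O(J)$, and by $O(1)$ for a single layer.

Fix $s$. For $r\ge0$ and a $bJ\times bJ$ matrix $R\succeq0$, define
$$Y=\sqrt s\,S+Z,\qquad W_r=\sqrt r\,X+Z',\qquad V_R=XR^{1/2}+Z''.$$
Let $L_R$ be the log-likelihood ratio of $(Y,W_r,V_R)$ against pure noise, evaluated at these observations.

**Lemma S1** (Uniform concentration). *For any set of $e^{O(J^2)}$ matrices $0\preceq R\preceq I$, we have $\mathbb E\max_R|L_R-\mathbb EL_R|=o(nJ)$, uniformly in $r\in[0,1]$.*

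*Proof.* Put $G(X)=(\sqrt s\,S,\sqrt rX,XR^{1/2})$ and let $\zeta=(Z,Z',Z'')$. With $X'$ an independent copy of $X$,
$$L_R=\log\mathbb E_{X'}\exp\big\{\langle G(X)+\zeta,G(X')\rangle-|G(X')|^2/2\big\}.$$
By (S5), choose $C_0$ so that $\mathcal X=\{\|X\|_{\rm op}\le C_0\sqrt n\}$ has probability at least $1-2e^{-n}$. Define $\tilde L_R$ by restricting the expectation to $X'\in\mathcal X$.

Then $L_R-\tilde L_R=-\log\pi_R$, where $\pi_R$ is the posterior probability of $\mathcal X$. We have
$$\mathbb P(X\in\mathcal X,\ \pi_R\le e^{-y})=\mathbb E[\pi_R\mathbf 1\{\pi_R\le e^{-y}\}]\le e^{-y}.$$
A union bound gives $\mathbb E[\mathbf 1\{X\in\mathcal X\}\max_R(L_R-\tilde L_R)]=O(J^2)$. Both $|L_R|$ and $|\tilde L_R|$ are at most $n^C(1+|\zeta|)$, so the event $X\notin\mathcal X$ contributes $o(1)$. It remains to treat $\tilde L_R$.

On $\mathcal X$ we have $|G(X')|\le C\sqrt{nJ}$. Thus $\tilde L_R$ is $C\sqrt{nJ}$-Lipschitz in $\zeta$, and given $X$ it is sub-Gaussian with variance proxy $CnJ$.

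As a function of $X$, the exponent is an affine function with gradient $O(\sqrt{nJ})$ plus the quadratic form
$$\frac s{2n}\operatorname{tr}(XBX^\top X'BX'^\top),\qquad B=\operatorname{diag}(B_1,\dots,B_J).$$
For $X'\in\mathcal X$ this form is at most $C_1\|X\|_F^2$ in absolute value. Hence $\mathbb E_\zeta\tilde L_R+C_1\|X\|_F^2$ is convex in $X$, and is $C\sqrt{nJ}$-Lipschitz on the ball $\|X\|_F\le\sqrt{nJ}$. The added term is constant on the support of $X$. A convex $1$-Lipschitz function of independent blocks of bounded diameter is sub-Gaussian with bounded variance proxy (Talagrand 1995). So $\tilde L_R$ has variance proxy $CnJ$, and its expected maximal deviation over the set is $O(\sqrt{nJ\cdot J^2})=o(nJ)$. ∎

Let $X^1,X^2$ be independent posterior samples given $(Y,W_r)$. Their overlap is $Q=X^{1\top}X^2/n$, with $b\times b$ blocks $Q_{jl}$. By (S5), $\mathbb E\|Q\|_F^2\le CJ$.

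**Lemma S2** (Cross-layer overlaps). $\displaystyle\int_0^1\sum_{j\ne l}\mathbb E\|Q_{jl}\|_F^2\,dr=o(J)$.

*Proof.* Write $M=\mathbb E[X\mid Y,W_r]$, $\hat Q=M^\top M/n$ and $\bar Q_r=\mathbb E\hat Q$. By Jensen's inequality, $\operatorname{tr}\hat Q\le J$, $\mathbb E\|\hat Q\|_{\rm op}^2\le C$ and $0\preceq\bar Q_r\preceq I$. Also $\mathbb EM^\top M$ increases in the semidefinite order when observations are added.

*Posterior fluctuations.* The conditional mean of $Q$ is $\hat Q$, and that of $XX^\top$ is $MM^\top+\Gamma_r$. Therefore
$$n^2\,\mathbb E\|Q-\hat Q\|_F^2=\mathbb E\big(\|MM^\top+\Gamma_r\|_F^2-\|MM^\top\|_F^2\big)\le2\big(\mathbb E\|\Gamma_r\|_F^2\ \mathbb E\|XX^\top\|_F^2\big)^{1/2}.$$
Since $\mathbb E\|XX^\top\|_F^2\le Cn^2J$, (S4) gives $\int_0^1\mathbb E\|Q-\hat Q\|_F^2\,dr\le CJ\sqrt{J/n}$.

*Fluctuations with the data.* Fix $\eta\in(0,1)$ and let $0\preceq R\preceq\eta I$. The conditional mean of $L_R-L_0$ given $(Y,W_r)$ is the divergence of the conditional law of $V_R$ from the standard normal. That divergence is at least half the squared norm of the mean, so
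$$\mathbb E[L_R-L_0\mid Y,W_r]\ge\tfrac n2\operatorname{tr}(R\hat Q).$$
On the other hand, (S1) gives
$$\mathbb E(L_R-L_0)=\frac12\int_0^1\mathbb E\big\|\mathbb E[XR^{1/2}\mid Y,W_r,V_{yR}]\big\|_F^2\,dy\le\tfrac n2\operatorname{tr}(R\bar Q_{r+\eta}).$$
The inequality holds because adding an independent channel with matrix $\eta I-yR$ makes the side information equivalent to $W_{r+\eta}$. With $\Delta=\hat Q-\bar Q_{r+\eta}$, the two displays yield
$$\tfrac n2\operatorname{tr}(R\Delta)\le\mathbb E\big[(L_R-\mathbb EL_R)-(L_0-\mathbb EL_0)\mid Y,W_r\big].$$

Maximize over an $\eta^2$-net, in operator norm, of $\{0\preceq R\preceq\eta I\}$. Such a net has $e^{O(J^2)}$ elements. The supremum of $\operatorname{tr}(R\Delta)$ over the whole set is $\eta\operatorname{tr}\Delta_+$, and the net loses at most $\eta^2\|\Delta\|_*\le2\eta^2J$. Lemma S1 gives $\mathbb E\operatorname{tr}\Delta_+\le2\eta J+o(J)$. Next,
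$$\mathbb E\|\Delta\|_*=2\,\mathbb E\operatorname{tr}\Delta_++\operatorname{tr}(\bar Q_{r+\eta}-\bar Q_r),$$
and the last term integrates over $r\in[0,1]$ to at most $\eta J$. Finally,
$$\mathbb E\|\hat Q-\bar Q_r\|_F^2\le\mathbb E\|\Delta\|_F^2\le\mathbb E\big(\|\Delta\|_*\|\Delta\|_{\rm op}\big)\le C\big(J\,\mathbb E\|\Delta\|_*\big)^{1/2}.$$
Letting $n\to\infty$ and then $\eta\to0$ shows that $\int_0^1\mathbb E\|\hat Q-\bar Q_r\|_F^2\,dr=o(J)$.

*Symmetry.* Layers of one type are exchangeable. For $j\ne l$, the block $(\bar Q_r)_{jl}$ therefore depends only on the two types. For each pair of types, these blocks are blocks of one matrix $\mathbf 1\mathbf 1^\top\otimes H$ of rank at most $b$. That matrix differs from the corresponding submatrix of $\bar Q_r$ by at most a block-diagonal matrix of operator norm $2$ or less. Its operator norm is at most $3$, and its squared Frobenius norm at most $9b$. Hence $\sum_{j\ne l}\|(\bar Q_r)_{jl}\|_F^2=O(1)=o(J)$. The three bounds together prove the lemma. ∎

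### Proof of Theorem 3

Suppose first that $J\to\infty$. For any $\epsilon>0$, total boundedness gives a finite list of centered step kernels, on one equipartition, that approximates every $K_j$ within $\epsilon$. The approximation errors are centered and independent across layers, so they change $S$ by at most $\epsilon\sqrt{nJ}$ in $\|\cdot\|_2$. By (S2), both sides of the theorem change by at most $C\epsilon nJ$. We may thus work in the setting of Lemma S2.

Put $I(s,r)=I(X;Y,W_r)$, and let $I_j(s,r)$ be the same quantity for layer $j$ alone. By (S3), $I(s,0)\le\sum_jI_j(s,0)$. For the converse, (S1) gives
$$2\,\partial_sI=\sum_j\operatorname{mmse}(S_j\mid Y,W_r)+\sum_{j\ne l}\big\{\mathbb E\langle S_j,S_l\rangle-\mathbb E\langle S_j^1,S_l^2\rangle\big\}.$$
Disclosing the other layers can only lower the $j$th error, so that error is at least $2\,\partial_sI_j$. For $j\ne l$, only the diagonal contributes to $\mathbb E\langle S_j,S_l\rangle$, which is $O(1)$. Also
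$$|\langle S_j^1,S_l^2\rangle|=\tfrac n2|\operatorname{tr}(B_jQ_{jl}B_lQ_{jl}^\top)|\le Cn\|Q_{jl}\|_F^2.$$
Consequently
$$\partial_sI\ge\sum_j\partial_sI_j-CJ^2-Cn\sum_{j\ne l}\mathbb E\|Q_{jl}\|_F^2.$$
Integrate in $s$ and average over $r\in[0,\delta]$. The last term contributes $o(nJ)$ by Lemma S2 and bounded convergence. We have $I(0,r)=\sum_jI_j(0,r)$, $I(s,r)\le I(s,0)+rnJ/2$ and $I_j(s,r)\ge I_j(s,0)$. Hence
$$I(s,0)\ge\sum_jI_j(s,0)-\delta nJ-o(nJ).$$
Let $\delta\to0$, and note that $I_j(s,0)/n\to\mathcal I_{K_j}(s)$ for each of the finitely many types.

If $J$ is bounded, superpose $L=\lfloor\log n\rfloor$ independent copies of the whole list. By (S3), applied to the copies, the information is at most $L$ times the original. The case already proved then gives the lower bound, and (S3) gives the upper bound. General sequences follow by passing to subsequences. ∎

## S2 Proofs for the union

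Assumption 1 holds from here on, and $m$ is continuous at $t$. Put $\alpha_i=\sum_ja_j(U_{ji})$, and define $T$, $D$ and the remainder $F$ by
$$T_e=\frac{P_e-p}{\sqrt n\,\rho(1-p)}=S_e+D_e+F_e,\qquad D_{\{i,k\}}=\frac{\alpha_i+\alpha_k}{\sqrt n}.$$

**Lemma S3** (Expansion).

*(a) For every $q\ge2$, $\|T_e\|_q\le C_q\sqrt{J/n}$ and $\|F_e\|_q\le C_q/\sqrt n$.*

*(b) The statistic $(\bar A_i-p)/\{\sqrt n\rho(1-p)\}$ estimates $\alpha_i/\sqrt n$ with mean squared error $o(J/n)$.*

*(c) The function $m$ has the properties stated in Theorem 1(ii).*

*Proof.* (a) Let $h_j=\tilde w_j(U_{ji},U_{jk})-\bar w_j$, $\rho_j=\rho/(1-\rho\bar w_j)$ and $\Lambda_l=\prod_{j\le l}(1-\rho_jh_j)$. The martingale $\Lambda_l$ is bounded by $e^{CJ\rho}=O(1)$, and
$$\frac{P_e-p}{1-p}=1-\Lambda_J=\sum_j\rho_jh_j\Lambda_{j-1}.$$
Burkholder's inequality gives $\|1-\Lambda_l\|_q\le C_q\rho\sqrt J$. A second application gives
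$$\|\sqrt n\rho F_e\|_q=\Big\|\sum_jh_j(\rho_j\Lambda_{j-1}-\rho)\Big\|_q\le C_q\rho^2J\le C_q'\rho.$$

(b) The Bernoulli noise contributes $O\{p/(n\rho)^2\}=o(J/n)$. Given the positions of node $i$, the terms $S_{ik}+\alpha_k/\sqrt n$ are centered and independent over $k$, so their average contributes $O(J/n^2)$. The remainder contributes $O(1/n)$.

(c) For one layer, the information equals $s\,\mathbb E|S_j|^2/2$ minus the divergence of the observation from pure noise. The divergence is at most $\log\mathbb E\exp(s\langle S_j,S_j'\rangle)$, with $S_j'$ an independent copy. The inner product is $n^{-1}$ times a sum over pairs of a degenerate kernel bounded by $4$. Such a statistic has an exponential tail with absolute constants (Arcones and Giné 1993, Proposition 2.3). Hence $\mathcal I_{K_j}(s)=s\|K_j\|_2^2/4$ for $s\le t_0$. Approximating by step kernels on $b(\epsilon)$ intervals and using (S2) gives $\mathcal I(s)\le\log b(\epsilon)+C\epsilon s$. By concavity, $m(s)\le4\mathcal I(s)/s\to0$. ∎

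Let $A_\theta$ disclose the status of each dyad independently with probability $\theta$, and let $A_\theta^{-e}$ omit dyad $e$.

**Lemma S4** (Gaussian comparison). *Let $\xi$ be conditionally independent of $A$ given $U$, and let $s<\infty$. Then*
$$I(U;\sqrt s\,T+Z,\xi)=I(U;\sqrt s\,S+Z,\xi)+o(nJ).$$
*If $\theta t_n\to s$, both sides equal $I(U;A_\theta,\xi)+o(nJ)$.*

*Proof.* By (S2) and Lemma S3(a), removing $F$ changes the information by $O(n\sqrt J)$. The vector $D$ lies in a fixed subspace of dimension $n$. By the Gaussian capacity bound, the projection of either channel's output on that subspace carries at most $(n/2)\log(1+CJ)=o(nJ)$ nats. On the orthogonal complement, $S+D$ and $S$ agree. This proves the first claim.

Let $\phi(x)$ be the divergence of $\mathrm{Bernoulli}(x)$ from $\mathrm{Bernoulli}(p)$. Since $|(1+y)\log(1+y)-y-y^2/2|\le|y|^3$ for $y\ge-1$,
$$\Big|\phi(x)-\frac{(x-p)^2}{2p(1-p)}\Big|\le\frac{C|x-p|^3}{p^2}.$$
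For any $\xi'$ conditionally independent of $A_e$ given $U$, we have $I(U;A_e\mid\xi')=\mathbb E\phi(P_e)-\mathbb E\phi(\mathbb E[P_e\mid\xi'])$. Lemma S3(a) and Jensen's inequality then give
$$I(U;A_e\mid\xi')=\frac{t_n}2\big\{\operatorname{mmse}(T_e\mid\xi')+O(\sqrt J/n)\big\}.\tag{S6}$$
By (S1) and $\mathbb ET_e^4=O(J^2/n^2)$, the Gaussian observation $\sqrt{\theta t_n}\,T_e+Z_e$ carries $(\theta t_n/2)\operatorname{mmse}(T_e\mid\xi')+O(J^2/n^2)$ nats given $\xi'$. The masked dyad carries $\theta$ times (S6). Replacing the dyads one at a time therefore changes the information by $O(n\sqrt J+J^2)=o(nJ)$. Finally, (S2) lets us replace $\theta t_n$ by $s$. ∎

Write $\mathcal E(G\mid\xi)=2\operatorname{mmse}(G\mid\xi)/(nJ)$, $\mathbf S=(S_1,\dots,S_J)$ and $H_a=(\sqrt a\,S_j+Z_j)_{j\le J}$.

**Lemma S5** (Error bounds).

*(a) If $I(U;\kappa\mid A)=o(nJ)$, then $\liminf\mathcal E(G\mid A,\kappa)\ge m(t)$ for $G=T,S,\mathbf S$.*

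*(b) $\limsup\mathcal E(G\mid A)\le m(t)$ for $G=T,S$.*

*(c) $\limsup\mathcal E(\mathbf S\mid A,H_a)\le m(t)$ for every $a>0$.*

*Proof.* Suppose $t<\infty$. We claim that for each of the three choices of $G$,
$$I(U;\sqrt a\,G+Z'\mid A)=nJ\{\mathcal I(t+a)-\mathcal I(t)+o(1)\}.\tag{S7}$$
For $T$ and $S$ this follows from Lemma S4 and Theorem 3, because the signal levels of independent Gaussian observations add.

For $\mathbf S$, Lemma S4 lets us replace $A$ by $\sqrt t\,S+Z$. The upper bound follows by applying (S3) to the joint observation and subtracting the formula of Theorem 3. For the lower bound, write the conditional information by (S1) as half the integral, over $y\in[0,a]$, of the errors of the $S_j$ given $(\sqrt t\,S+Z,H_y)$. Disclosing the other layers bounds the $j$th error below by the single-layer error at level $t+y$. Integrating proves (S7).

By (S1) and the chain rule,
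$$\tfrac a2\operatorname{mmse}(G\mid A,\kappa)\ge I(U;\sqrt a\,G+Z'\mid A,\kappa)\ge I(U;\sqrt a\,G+Z'\mid A)-I(U;\kappa\mid A).$$
Letting $n\to\infty$ and then $a\to0$ proves (a). Part (c) follows from $\frac a2\operatorname{mmse}(\mathbf S\mid A,H_a)\le I(U;H_a\mid A)$, (S7) and concavity. If $t=\infty$, then (a) is trivial, and for (c) we use $A_\theta$ with $\theta=s/t_n$ and let $s\to\infty$.

For (b), Lemma S3 shows that $\mathcal E(S\mid A)-\mathcal E(T\mid A)\to0$, and it settles the case $t=0$. Let $0<s<s'<t$. The derivative of $\theta\mapsto I(U;A_\theta)$ is $\sum_eI(U;A_e\mid A_\theta^{-e})$. Integrate it from $s/t_n$ to $s'/t_n$. The errors decrease in $\theta$, so (S6), Lemma S4 and Theorem 3 give
$$\limsup\frac2{nJ}\sum_e\operatorname{mmse}(T_e\mid A^{-e}_{s'/t_n})\le4\,\frac{\mathcal I(s')-\mathcal I(s)}{s'-s}\le m(s).\tag{S8}$$
Conditioning on all of $A$ lowers the left side. Now let $s\uparrow t$. ∎

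### Proof of Theorem 1

(i) The optimal risk is $\sigma_n^2\,\mathcal E(T\mid A)\,n/(n-1)$, so Lemma S5 applies. The information formula follows from Lemma S4 and Theorem 3.

(ii) By Lemma S3(a,b), the error of the degree predictor, in the units of $T$, is $-S_e$ plus a term of mean square $o(J/n)$. Since $\mathbb ES_e^2=n^{-1}\sum_j\|K_j\|_2^2$, Lemma S3(c) completes the proof.

(iii) Given the recorded layers, the $U_j$ are independent. The posterior mean of $P_e$ is therefore the noisy-OR of the layerwise posterior means. By the Efron–Stein inequality its risk is at most the sum of their risks. For a probability matrix bounded by $\rho$, restricted $b$-block least squares has risk at most a constant times the $b$-block approximation error plus $C\rho(\log b/n+b^2/n^2)$ (Klopp et al. 2017). With $b\to\infty$ slowly, this is $o(\rho^2)$ uniformly over $\mathcal W$, and posterior means do at least as well.

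(iv) For some $\epsilon_n\to0$ there is a set $\mathcal W_n\subset\mathcal W$ of at most $n^2$ elements that approximates each template within $\epsilon_n$ in $L_2$ and within $1/n$ in mean. For a list in $\mathcal W_n^J$ with probabilities $P'_e$ and density $p'$, consider the graph law with probabilities $P_e''=\max(P_e',p'/2)$. Let $\mathbb Q$ be the uniform mixture of these laws.

Take the list that approximates the truth, on the same positions. Then $|p-p'|\le J\rho/n$, and Lemma S3(a) gives $\mathbb E(P_e-P'_e)^2=o(J\rho^2)$. The fourth moment bound gives $\mathbb E(P'_e-P_e'')^2=O(\rho^2)$. Since $P''_e(1-P''_e)\ge cJ\rho$, the divergence of the law of $A$ from $\mathbb Q$ is at most $2J\log n+o(N\rho)$. This is $o(N\rho)$, uniformly in the templates, because $t>0$ implies $n\rho\ge cJ$.

To predict $e$, draw a uniform subset of the other dyads whose size is uniform among the top $\lceil\delta_nN\rceil$ possible values. Report the $\mathbb Q$-probability of a link given that subset. By the chain rule along a random ordering of the dyads, the mean divergence of the true conditional link probability from this report is $o(\rho)/\delta_n$. Both probabilities are at most $J\rho$, so their squared difference is at most $2J\rho$ times their divergence. Its mean is $o(\sigma_n^2)$ if $\delta_n\to0$ slowly. For fixed $s'<t$, the subset can be coupled to contain the dyads of $A^{-e}_{s'/t_n}$, except with exponentially small probability. So (S8) bounds the risk of the true conditional probability by $\sigma_n^2\{m(t)+o(1)\}$. ∎

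### Proof of Theorem 2, parts (i) and (ii)

(i) Condition on any randomization, and let $\kappa$ be the minimizing permutation. Its entropy is at most $J\log J=o(nJ)$, and the reordered estimates are functions of $(A,\kappa)$. Apply Lemma S5(a) to $\mathbf S$.

(ii) Fix $r,a>0$. Order the nodes at random, independently in each layer, with the seeds first. In each of $\lfloor rn/2\rfloor$ rounds, visit the layers in turn and disclose the next two positions. By the chain rule, the conditional informations between $H_a$ and these disclosures, given $A$ and the earlier ones, sum to at most $I(U;H_a\mid A)\le CanJ$. Their average is at most $Ca/r$.

At a given step consider the value of $K_j$ on the pair about to be disclosed. By Pinsker's inequality, its Bayes error given $A$ and the earlier disclosures exceeds its Bayes error given $(A,H_a)$ by at most a constant times the information of that step. The pair is uniform among the undisclosed pairs of the layer, and these are all but a fraction $O(r)$ of the dyads. Using all the seeds only lowers the error. Averaging over steps and applying Lemma S5(c) gives
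$$\limsup\mathcal L(\hat K)\le m(t)+Ca/r+Cr.$$
Let $a\to0$, and then choose $r_n\to0$ slowly. ∎

### Proof of Theorem 2, part (iii)

If $t=0$ the zero estimate suffices. Let $t>0$, so that $J=O(\sqrt n)$. The function $f$ is bounded and centered. Put $X_{ij}=f(U_{ji})$, and note that (S5) holds for this matrix too.

Fix a small $\delta>0$ such that $m$ is continuous at $t'=(1-\delta)t$. Call the first $\lfloor(1-\delta)n\rfloor$ nodes old and the rest new. The old graph $A^\circ$, with positions $U^\circ$, satisfies Assumption 1 at level $t'$. Let $\Xi$ consist of the old rows of $X/\sqrt n$, and denote columns by subscripts. We first build a good estimator from weak side information. We then use the new nodes to show that simulated side information serves equally well.

*Step 1: an estimator with side information.* On the old nodes let $\kappa=(H_{a_n},\sqrt{r_n}X+Z')$. Choose $a_n\to0$ so slowly that Lemma S5(c) still holds. By (S4), choose $r_n\le\sqrt{J/n}$ so that the posterior covariances $\Gamma_j$ of the columns of $\Xi$ given $(A^\circ,\kappa)$, and their sum $\Gamma$, satisfy
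$$\mathbb E\|\Gamma\|_F^2\le J\sum_j\mathbb E\|\Gamma_j\|_F^2=o(J).\tag{S9}$$
Then $I(U^\circ;\kappa\mid A^\circ)=o(nJ)$. Put $M=\mathbb E[\Xi\mid A^\circ,\kappa]$ and $\Sigma=\mathbb E[\Xi\Xi^\top\mid A^\circ]$. The matrices $\Xi$ and $M$ have bounded columns and operator norms $O_P(1)$.

By Lemma S5, the errors $\mathcal E(S\mid A^\circ)$, $\mathcal E(S\mid A^\circ,\kappa)$ and $\mathcal E(\mathbf S\mid A^\circ,\kappa)$ of the old graph all tend to $m(t')$. The third limit and (S9) show that the estimates $\lambda nM_jM_j^\top$ have loss $m(t')+o(1)$ on the old dyads. The first two limits show that $\kappa$ changes the posterior mean of $S$ by $o(nJ)$ in mean square. The diagonal of $\Xi\Xi^\top$ has squared norm $O(J^2/n)$, so (S9) gives
$$\|MM^\top-\Sigma\|_F^2=o_P(J).\tag{S10}$$
The last two limits show that $\sum_{j\ne l}\mathbb E\langle\hat S_j,\hat S_l\rangle=o(nJ)$, where $\hat S_j=\mathbb E[S_j\mid A^\circ,\kappa]$. Since $\langle\hat S_j,\hat S_l\rangle\ge cn\langle M_j,M_l\rangle^2-C$,
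$$\sum_{j\ne l}\langle M_j,M_l\rangle^2=o_P(J).\tag{S11}$$

Let $\mathcal V$ be the span of the top $J$ eigenvectors of $\Sigma$, intersected with $\mathbf 1^\perp$, and let $\Pi$ project on $\mathcal V$. By (S10), the best rank-$J$ approximation of $\Sigma$ is within $o_P(\sqrt J)$ of $MM^\top$. The compression of $MM^\top$ to the complement of those eigenvectors thus has Frobenius norm $o_P(\sqrt J)$ and rank at most $J$, hence trace $o_P(J)$. Removing one more direction costs $O_P(1)$. Also $\mathbb E\|\Pi(\Xi-M)\|_F^2=\mathbb E\operatorname{tr}(\Pi\Gamma)=o(J)$ by (S9). Therefore
$$\|\Pi\Xi-M\|_F^2=o_P(J).\tag{S12}$$

*Step 2: moments that the graph determines.* For new nodes $i,i'$ and an old node $k$, put
$$y_k=\frac{A_{ik}-A_{i'k}}{\sqrt n\rho(1-p)},\qquad z_k=T_{ik}-T_{i'k},\qquad\varphi_k=F_{ik}-F_{i'k}.$$
Given $U$, the $y_k$ are independent with means $z_k$ and variances at most $C/t_n\le C'$. For $v\perp\mathbf 1$ the degree terms cancel, and
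$$\langle v,z\rangle=\lambda\sum_j(X_{ij}-X_{i'j})\langle\Xi_j,v\rangle+\langle v,\varphi\rangle.\tag{S13}$$
By Lemma S3(a), $|\varphi|$ has bounded moments of all orders, and $\zeta=\max_k|z_k|$ tends to zero in every $L_q$. The sum in (S13) is conditionally sub-Gaussian with variance proxy $C\|\Xi\|_{\rm op}^2|v|^2$. Hence the moments $\mu_h(v)=\mathbb E[\langle v,z\rangle^h\mid U^\circ]$ and their Lipschitz constants are $O_P(1)$ on the unit ball of $\mathbf 1^\perp$.

We show that $\mu_h$ can be estimated from $A$, uniformly on the unit ball of $\mathcal V$. Let $\Phi_h(v)$ be $h!$ times the $h$th elementary symmetric polynomial of the numbers $v_ky_k$. The power sums of the $v_kz_k$ of order $g\ge2$ are at most $\zeta^g$ in absolute value. Newton's identities therefore give
$$\big|\mathbb E[\Phi_h(v)\mid U]-\langle v,z\rangle^h\big|\le C_h\,\zeta\,(|\langle v,z\rangle|+\zeta)^{h-1}.$$
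Expand $\Phi_h(v)$ in the orthogonal products $\prod_{k\in E}v_k(y_k-z_k)$, $|E|\le h$. Their second moments sum to at most $\prod_k(1+Cv_k^2)\le e^C$. Their coefficients are $h!$ times elementary symmetric polynomials of the remaining $v_kz_k$, which Newton's identities bound in the same way. Thus
$$\mathbb E[\Phi_h(v)^2\mid U]\le C_h(1+|\langle v,z\rangle|+\zeta)^{2h}.$$

Given $(U^\circ,A^\circ)$, disjoint pairs of new nodes provide about $\delta n/2$ i.i.d. copies of $\Phi_h(v)$. Their bias is $o_P(1)$ and their variance $O_P(1)$, uniformly in $v$. Take the median of $g_n$ group means, where $J\ll g_n\ll n$. By the Chebyshev and Hoeffding inequalities, its error is $o_P(1)$ outside an event of conditional probability $e^{-g_n/8}$. A union bound over a net of the unit ball of $\mathcal V$, with mesh tending to zero slowly, gives uniform consistency.

The variable $X_{ij}-X_{i'j}$ is symmetric, bounded and not constant. It is not Gaussian, so it has a nonzero cumulant $\chi$ of some even order $\ell\ge4$. Let $c(v)$ be the $\ell$th cumulant of $\langle v,z\rangle$ given $U^\circ$. It is a polynomial in $\mu_1,\dots,\mu_\ell$ and is homogeneous in $v$, so $A$ estimates it uniformly on bounded subsets of $\mathcal V$. By (S13) and Cauchy–Schwarz, uniformly on such sets,
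$$c(v)=\chi\lambda^\ell\sum_j\langle\Xi_j,v\rangle^\ell+O_P(1)\,(v^\top\Omega v)^{1/2},\tag{S14}$$
where $\Omega=\mathbb E[\varphi\varphi^\top\mid U^\circ]$ has trace $O_P(1)$.

*Step 3: simulated side information.* Draw $(U',\kappa')$ from the conditional law of $(U,\kappa)$ given $A$, and define $\Xi',M',c',\Omega'$ from it. The estimator reports $\lambda nM'_jM_j'^\top$ on the old dyads and zero elsewhere. It uses only $A$.

Since $(U',\kappa',A)$ has the law of $(U,\kappa,A)$, Steps 1 and 2 apply to the primed quantities, with the same $\Sigma$ and $\mathcal V$. One function of $A$ estimates both $c$ and $c'$, so $c-c'=o_P(1)$ uniformly on bounded subsets of $\mathcal V$.

Write $\Psi(G,G')=\sum_{j,k}\langle G_j,G'_k\rangle^\ell$. Sum (S14) and its primed version over $v=\Pi M_k$, $k\le J$. By Cauchy–Schwarz the remainders total $O_P(\sqrt J)$, so
$$\Psi(\Pi\Xi',M)=\Psi(\Pi\Xi,M)+o_P(J).$$
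For arguments of operator norm $O_P(1)$, a change of $o_P(\sqrt J)$ in Frobenius norm alters $\Psi$ by $o_P(J)$. By (S12) and the symmetry between the two samples,
$$\Psi(M',M)=\Psi(M,M)+o_P(J)=\Psi(M',M')+o_P(J).\tag{S15}$$

*Step 4: matching.* Let $q_k=|M_k|^2$, and write $M=O(M^\top M)^{1/2}$, where $O$ has orthonormal columns. For positive semidefinite matrices, $\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_*$ (Powers and Størmer 1970). With (S11), this lets us replace the $M_k$ by $\sqrt{q_k}\,O_k$ at a total squared cost of $o_P(J)$. We do the same for $M'$.

Put $\omega_{jk}=\langle O'_j,O_k\rangle^2$ and $\gamma_k=\max_j\omega_{jk}$. The row and column sums of $\omega$ are at most one. Since $\ell\ge4$,
$$\Psi(M',M)\le\sum_{j,k}\omega_{jk}\,(q_j'q_k)^{\ell/2}\gamma_k\le\frac12\sum_jq_j'^{\,\ell}+\frac12\sum_kq_k^\ell\gamma_k^2.$$
Comparison with (S15) gives $\sum_kq_k^\ell(1-\gamma_k^2)=o_P(J)$. By Hölder's inequality, $\sum_kq_k(1-\gamma_k)=o_P(J)$.

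Match each $k$ with $\gamma_k>1/2$ to its maximizing $j$. This map is injective, and we extend it to a permutation $\pi$. Then
$$\sum_k\sum_{j\ne\pi(k)}\langle M'_j,M_k\rangle^2\le C\sum_kq_k(1-\gamma_k)=o_P(J).$$
Expanding the squares and using (S10) for both samples,
$$\sum_k\big\|M'_{\pi(k)}M_{\pi(k)}'^\top-M_kM_k^\top\big\|_F^2=\|M'M'^\top-MM^\top\|_F^2+o_P(J)=o_P(J).$$
The left side is $O(J)$, so its expectation is $o(J)$. By Step 1, the estimator has loss at most $m(t')+C\delta+o(1)$. Letting $\delta\to0$ slowly and using part (i) completes the proof. ∎

### Proof of Corollary 1

Here $K_j(u,v)=(\beta/2)f(u)f(v)$ and $1-p=(1-\rho/2)^J$. Thus $\rho/2\sim|\log(1-p)|/J$ and $t_n\beta^2/4\to\gamma$. For uniform signs at signal level $\gamma$, the limiting single-layer error for $f(U_i)f(U_k)$ is $1-q^2$, where $q$ is continuous in $\gamma$ and is positive exactly when $\gamma>1$ (Deshpande et al. 2017). Hence $m(t)=\beta^2(1-q^2)/4$, and Theorems 1 and 2 give the two limits. With $h=-\log(1-p)$ we have $J_*^2=\beta^2n\,h^2/(e^h-1)$. The last factor is asymptotic to $p$ as $p\to0$ and is less than $0.65$ for all $h>0$. ∎
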